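# Exact relaxation of controllability metrics maximization under sparsity constraints: equivalence criteria and switching bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We schedule the $p$ inputs of an $n$-dimensional linear time-invariant system so as to maximize a metric of the controllability Gramian. Each input has a budget of active time, and at most $\beta\in\{1,\dots,p\}$ inputs may be active at once. This problem was known to be equivalent to its relaxation for smooth metrics, under a condition on the unknown optimal Gramian. For every upper semicontinuous metric, we show that breaking ties in the relaxation by one explicit linear functional gives an optimal binary schedule with $O(p^2(n^2+\omega T))$ switchings. Here $T$ is the horizon and $\omega$ is the largest imaginary part of an eigenvalue of the system matrix. For $n\ge3$, this order is optimal when $p$ is fixed, and the worst case for $\beta=p$ is $p\,(n^2/2+2\omega T/\pi+O(n))$. We also give linear matrix inequalities that are necessary and sufficient for the two problems to have the same solutions for all budgets and all increasing metrics.

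**Keywords:** Sparse optimal control, node scheduling, controllability Gramian, exact relaxation

## 1. Introduction

Sparse optimal control offers a way to decide which nodes of a network should receive an input, and when. In controllability maximization, a binary schedule is chosen to maximize a metric of the controllability Gramian under $L^0/l^0$ constraints. These constraints are combinatorial, so one usually solves an $L^1/l^1$ relaxation. It is then necessary to know when the relaxation solves the original problem.

Ikeda and Kashima (2018) gave a sufficient condition for the trace metric, and Ikeda et al. (2022) extended it to combined $L^0$ and $l^0$ constraints. Olshevsky (2020) removed the condition for a relaxation in which the Gramian is quadratic in the schedule, but only for the trace and one total budget. The closest result is Theorem 2 of Ohtsuka et al. (2022). It covers continuously differentiable metrics, but it assumes that a relaxed solution exists and that certain functions built from the optimal Gramian are nonconstant. The latter assumption involves the unknown solution and can fail on symmetric networks (Example 1). Differentiability also excludes the minimum eigenvalue.

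This paper strengthens that theorem in three ways.

1. For every upper semicontinuous metric, maximizing an explicit linear functional over the relaxed solutions gives an optimal binary schedule with an explicit switching bound. We also characterize when *all* relaxed solutions are binary (Theorem 2).
2. The two solution sets agree for all budgets and all increasing metrics if and only if certain Krylov subspaces of the Lyapunov operator contain a positive definite matrix. A semidefinite version holds for strongly increasing metrics (Theorem 3). Neither test involves the optimal solution or the horizon.
3. The switching bound has the optimal order for a fixed number of inputs, and the optimal leading constants when there is no $l^0$ limit. This holds already for the trace, the trace of the inverse and the minimum eigenvalue (Theorem 4).

Several ingredients are classical. Existence and equality of the optimal *values* also follow from weak compactness and Lyapunov's convexity theorem, and Lemma 2 refines the perturbation used by Lindenstrauss (1966) to prove that theorem. Finiteness of the number of switchings for analytic systems goes back to Halkin (1965) and Sussmann (1979). For time-optimal control with imaginary spectrum, Dalin et al. (2025) study how this number grows with the horizon. The idea of maximizing one additional moment comes from the Markov moment problem (Krein and Nudelman, 1977), and we count zeros by the method of Voorhoeve (1976). Related binary decisions in experimental design are studied by Sager (2013).

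Section 2 introduces the system and the metrics. Section 3 formulates the two problems and proves the results. Section 4 states what remains open.

### Notation

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with inner product $(X,Y)=\operatorname{Tr}(XY)$ and the associated norm. We write $X\succeq0$ and $X\succ0$ for positive semidefinite and positive definite matrices. The unit vectors of $\mathbb R^p$ are $e_1,\dots,e_p$, and $e_0\triangleq0$. We put $D\triangleq d/dt$.

The $L^0$ norm is the measure of the support, and the $l^0$ norm is the number of nonzero entries. Functions that agree almost everywhere (a.e.) are identified. A function is *binary* if its values lie in $\{0,1\}^p$ a.e. Its number of *switchings* is the least number of points that cut $[0,T]$ into intervals on which it is a.e. constant.

## 2. Preliminary

Let $A\in\mathbb R^{n\times n}$, $B=[b_1,\dots,b_p]\in\mathbb R^{n\times p}$ and $T>0$. Consider

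$$\dot x(t)=Ax(t)+BV(t)u(t),\qquad V(t)=\operatorname{diag}(v(t)),\qquad t\in[0,T].$$

Put $b_0\triangleq0$, and define the Lyapunov operator on $\mathbb S^n$ by $\mathcal LX\triangleq AX+XA^\top$. For a binary schedule $v$, the controllability Gramian is

$$G(v)\triangleq\sum_{j=1}^p\int_0^Tv_j(t)M_j(t)\,dt,\qquad M_j(t)\triangleq e^{A(T-t)}b_jb_j^\top e^{A^\top(T-t)}=e^{(T-t)\mathcal L}(b_jb_j^\top).\tag{1}$$

This is the value at time $T$ of the solution of $\dot G=\mathcal LG+BVB^\top$, $G(0)=0$. Following Ohtsuka et al. (2022), we use (1) for nonbinary $v$ as well. If the Gramian $G$ is invertible, the least energy needed to reach $x_f$ from the origin is $x_f^\top G^{-1}x_f$, so large Gramians are desirable.

A *metric* is an upper semicontinuous function $K$ from the positive semidefinite cone to $[-\infty,\infty)$. We call $K$ *increasing* if

$$K(G+X)>K(G)\quad\text{whenever }K(G)>-\infty\text{ and }X\succ0.$$

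We call it *strongly increasing* if this holds for every nonzero $X\succeq0$. The metrics $\lambda_{\min}(G)$ and $\det G$ are increasing. The metrics $\operatorname{Tr}G$, $\log\det G$ and $-\operatorname{Tr}G^{-1}$ are strongly increasing, where the last two equal $-\infty$ at singular matrices.

## 3. Proposed method

We add a tie-breaking functional to the relaxation and determine directions in which the Gramian of a nonbinary schedule can be moved. This gives the equivalence results. We then construct instances that nearly attain the switching bound.

### 3.1 Problem formulation and relaxation

Fix budgets $\alpha_1,\dots,\alpha_p>0$ and $\beta\in\{1,\dots,p\}$. Put $J(v)\triangleq K(G(v))$.

**Problem 1 (Main problem).** Maximize $J(v)$ subject to

$$v(t)\in\{0,1\}^p,\qquad\|v(t)\|_{l^0}\le\beta\quad\forall t,\qquad\|v_j\|_{L^0}\le\alpha_j\quad\forall j.$$

**Problem 2 (Relaxed problem).** Maximize $J(v)$ subject to

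$$v(t)\in[0,1]^p,\qquad\|v(t)\|_{l^1}\le\beta\quad\forall t,\qquad\|v_j\|_{L^1}\le\alpha_j\quad\forall j.$$

Let $\Omega\triangleq\{z\in[0,1]^p:\sum_jz_j\le\beta\}$, let $\mathcal U$ be the set of measurable maps $[0,T]\to\Omega$, and put $y(v)\triangleq\int_0^Tv\,dt$. The feasible set of Problem 2 is $\mathcal V_1=\{v\in\mathcal U:y(v)\le\alpha\}$. Its binary elements form the feasible set $\mathcal V_0$ of Problem 1. The solution sets of Problems 1 and 2 are denoted by $\mathcal V_0^*$ and $\mathcal V_1^*$.

Throughout, we exclude the trivial case $J\equiv-\infty$ on $\mathcal V_1$. For $\log\det G$ and $-\operatorname{Tr}G^{-1}$, this just means that $(A,B)$ is controllable.

Let $\chi$ be the minimal polynomial of $\mathcal L$. Its degree $d$ is at most $n(n+1)/2$, and each of its roots is a sum of two eigenvalues of $A$. Let $r-1\ge0$ be the multiplicity of $0$ as a root of $\chi$. For example, $r=1$ if $A$ is Hurwitz. Our tie-breaking functional is

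$$\ell(v)\triangleq\int_0^Tt^r\sum_{j=1}^pj\,v_j(t)\,dt.$$

The sets $\mathcal U$ and $\mathcal V_1$ are convex and weakly compact in $L^2$, and $G$, $y$, $\ell$ are linear and weakly continuous.

Let $\omega$ be the largest imaginary part of an eigenvalue of $A$. Define

$$\mathcal I\triangleq\begin{cases}\{(i,j):0\le i<j\le p\},&\beta<p,\\ \{(0,j):1\le j\le p\},&\beta=p,\end{cases}\qquad Z\triangleq d+1+\Big\lfloor\frac{2\omega T}{\pi}\Big\rfloor,\qquad N\triangleq|\mathcal I|\,Z.$$

Thus $N=p(p+1)Z/2$ if $\beta<p$, and $N=pZ$ if $\beta=p$. For $(i,j)\in\mathcal I$, define the Krylov subspace

$$\mathcal K_{ij}\triangleq\operatorname{span}\{\mathcal L^k(b_jb_j^\top-b_ib_i^\top):1\le k\le d\}.$$

Since $\chi(\mathcal L)=0$, it contains these matrices for all $k\ge1$.

### 3.2 Discreteness and equivalence

We begin with three observations. First, Taylor expansion at $t=T$ shows that, for $P\in\mathbb S^n$,

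$$(P,M_j(t)-M_i(t))\text{ is constant}\iff P\perp\mathcal K_{ij}.\tag{2}$$

Second, $DM_j=-\mathcal LM_j$, and $0$ is a root of $z\chi(-z)$ of multiplicity exactly $r$. Hence

$$D\chi(-D)\text{ annihilates constants and every }M_j\text{, and maps }t^r\text{ to a nonzero constant.}\tag{3}$$

Third, let $f_0=0,f_1,\dots,f_p$ be real numbers with $f_i\ne f_j$ for all $(i,j)\in\mathcal I$. Then $\sum_jf_jz_j$ has a unique maximizer on $\Omega$. It is binary and activates the indices with $f_j>0$, keeping only the $\beta$ largest values if there are more. In particular, it depends only on the signs of $f_j-f_i$ for $(i,j)\in\mathcal I$.

The next lemma follows from Voorhoeve's form of Rolle's theorem. We include a proof because we need the constants.

**Lemma 1.** *Let $f\not\equiv0$ be a real-valued solution of $\prod_{k=1}^m(D-\sigma_k)f=0$, where $\sigma_k\in\mathbb C$ and $|\operatorname{Im}\sigma_k|\le\theta$. Then $f$ has at most $m-1+\theta T/\pi$ zeros in $[0,T]$, counted with multiplicity.*

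**Proof.** After dropping factors, we may assume that no proper subproduct annihilates $f$. Order the factors so that $\tau_k\triangleq\operatorname{Im}\sigma_k$ is nonincreasing. Put $g_1=f$ and $g_{k+1}=(D-\sigma_k)g_k$. Then $g_1,\dots,g_m$ are nonzero entire functions, and $g_m'=\sigma_mg_m$.

Choose $t_-<0$ and $t_+>T$ with $f(t_\pm)\ne0$, and put $L=t_+-t_-$. For all small $\eta>0$, none of $g_1,\dots,g_m$ vanishes on the segment $[t_-,t_+]+\mathrm i\eta$. Define

$$W(g,\tau)\triangleq\int_{t_-}^{t_+}\Big|\operatorname{Im}\frac{g'}{g}(t+\mathrm i\eta)-\tau\Big|\,dt.$$

We claim that

$$W(g_k,\tau_k)\le W(g_{k+1},\tau_k)+\pi\qquad(k<m).\tag{4}$$

On the segment, let $h=g_{k+1}/g_k=g_k'/g_k-\sigma_k$, so that $W(g_k,\tau_k)=\int|\operatorname{Im}h|$. The claim is trivial if $\operatorname{Im}h\equiv0$. Otherwise $\operatorname{Im}h$ has finitely many zeros, by analyticity. The function $\psi=|\operatorname{Arg}h|\in[0,\pi]$ is continuous, and $h'/h=g_{k+1}'/g_{k+1}-\sigma_k-h$. Away from those zeros,

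$$\psi'=\operatorname{sgn}(\operatorname{Im}h)\operatorname{Im}\frac{h'}h\le\Big|\operatorname{Im}\frac{g_{k+1}'}{g_{k+1}}-\tau_k\Big|-|\operatorname{Im}h|.$$

Integration gives (4).

We also have $W(g,\tau)\le W(g,\tau')+|\tau-\tau'|L$ and $W(g_m,\tau_m)=0$. Passing through $\theta\ge\tau_1\ge\dots\ge\tau_m\ge-\theta$, we obtain

$$W(f,\theta)\le(m-1)\pi+2\theta L.$$

Let $t_1,\dots,t_\nu$ be the zeros of $f$ in $(t_-,t_+)$, repeated according to multiplicity. Near $[t_-,t_+]$, the function $f'/f-\sum_l(z-t_l)^{-1}$ is holomorphic, and it is real on the real axis. Therefore

$$W(f,\theta)\ge\theta L-\int_{t_-}^{t_+}\operatorname{Im}\frac{f'}f(t+\mathrm i\eta)\,dt\longrightarrow\theta L+\pi\nu\qquad(\eta\downarrow0).$$

Hence $\nu\le m-1+\theta L/\pi$. Letting $L\downarrow T$ finishes the proof. ∎

**Lemma 2.** *For each nonbinary $v\in\mathcal U$ there is a pair $(i,j)\in\mathcal I$ with the following property. Given $X\in\mathcal K_{ij}$ and $c\in\mathbb R$, for all sufficiently small $|\varepsilon|$ there is $v^\varepsilon\in\mathcal U$ with*

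$$y(v^\varepsilon)=y(v),\qquad G(v^\varepsilon)=G(v)+\varepsilon X,\qquad\ell(v^\varepsilon)=\ell(v)+\varepsilon c.$$

**Proof.** Let $z\in\Omega$ have a coordinate $z_j\in(0,1)$. If $\sum_kz_k<\beta$, which is automatic when $\beta=p$, then $z\pm\delta e_j\in\Omega$ for small $\delta>0$. Otherwise the sum equals the integer $\beta<p$. Then another coordinate $z_i$ lies in $(0,1)$, and $z\pm\delta(e_j-e_i)\in\Omega$ for small $\delta>0$.

By countable subadditivity, there are $(i,j)\in\mathcal I$, $\delta>0$ and a set $E$ of positive measure such that $v(t)\pm\delta(e_j-e_i)\in\Omega$ on $E$. Consider the linear map

$$\Phi:L^\infty(E)\to\mathbb R\times\mathbb S^n\times\mathbb R,\qquad\Phi h=\int_Eh(t)\,\big(1,\ M_j(t)-M_i(t),\ (j-i)t^r\big)\,dt.$$

If $(a,P,a')$ is orthogonal to its range, then

$$a+(P,M_j(t)-M_i(t))+a'(j-i)t^r=0$$

a.e. on $E$, and hence everywhere by analyticity. By (3), $a'=0$. By (2), $P\perp\mathcal K_{ij}$. So $(0,X,c)$ is orthogonal to every such triple, and therefore equals $\Phi h$ for some $h$. Extend $h$ by zero and take $v^\varepsilon=v+\varepsilon h\,(e_j-e_i)$ for $|\varepsilon|\,\|h\|_\infty\le\delta$. ∎

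**Theorem 1 (discreteness).** *Let $v\in\mathcal U$. The functional $\ell$ has a unique maximizer $\hat v$ on*

$$\mathcal F(v)\triangleq\{w\in\mathcal U:G(w)=G(v),\ y(w)=y(v)\}.$$

*This maximizer is binary and has at most $N$ switchings.*

**Proof.** A maximizer exists by weak compactness. Every maximizer is binary, by Lemma 2 with $X=0$ and $c=1$. The maximizers form a convex set, and the midpoint of two distinct binary functions is nonbinary. So $\hat v$ is unique.

For $\varepsilon>0$, let $w^\varepsilon$ maximize the weakly continuous function

$$\Psi_\varepsilon(w)=\varepsilon\ell(w)-\tfrac12\|G(w)-G(v)\|^2-\tfrac12\|y(w)-y(v)\|^2$$

on $\mathcal U$. Differentiating along segments from $w^\varepsilon$, we see that $w^\varepsilon$ maximizes $w\mapsto\sum_j\int_0^Tf_jw_j\,dt$ on $\mathcal U$, where

$$f_j(t)=\varepsilon jt^r+\big(G(v)-G(w^\varepsilon),M_j(t)\big)+y_j(v)-y_j(w^\varepsilon).$$

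Put $f_0=0$ and let $(i,j)\in\mathcal I$. By (3), $D\chi(-D)(f_j-f_i)$ is a nonzero constant. Thus $f_j-f_i$ is a nonzero real solution of $D^2\chi(-D)f=0$. By Lemma 1 with $m=d+2$ and $\theta=2\omega$, it has at most $Z$ zeros in $[0,T]$.

Outside at most $N$ points, the maximizer of $\sum_jf_j(t)z_j$ on $\Omega$ is therefore unique, binary and locally constant in $t$. The function $w^\varepsilon$ must agree with it a.e., so $w^\varepsilon$ has at most $N$ switchings.

Along some sequence $\varepsilon\downarrow0$, the list of successive values of $w^\varepsilon$ is fixed and the switching times converge. Then $w^\varepsilon$ converges in $L^2$ to a binary $w^0\in\mathcal U$ with at most $N$ switchings. Now

$$\Psi_\varepsilon(w^\varepsilon)\ge\Psi_\varepsilon(\hat v)=\varepsilon\ell(\hat v).$$

This gives $\ell(w^\varepsilon)\ge\ell(\hat v)$. Since $\ell$ is bounded on $\mathcal U$, it also shows that both squared norms are $O(\varepsilon)$. Hence $w^0\in\mathcal F(v)$ and $\ell(w^0)\ge\ell(\hat v)$, so $w^0=\hat v$. ∎

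We can now prove the equivalence theorem without a smoothness or nondegeneracy assumption.

**Theorem 2 (equivalence).** *For every metric $K$, the following hold.*

1. *$\mathcal V_0^*=\mathcal V_1^*\cap\mathcal V_0\neq\emptyset$. The functional $\ell$ attains its maximum on $\mathcal V_1^*$. Every maximizer solves Problem 1 and has at most $N$ switchings. If $K$ is concave, the maximizer is unique.*
2. *$\mathcal V_0^*=\mathcal V_1^*$ if and only if distinct solutions of Problem 1 have distinct Gramians. In that case, every solution has at most $N$ switchings.*

**Proof.** 1) The function $J$ is weakly upper semicontinuous, so $\mathcal V_1^*$ is nonempty and weakly compact. Let $v$ maximize $\ell$ on it. Since $\mathcal F(v)\subset\mathcal V_1^*$, we have $v=\hat v$. Thus $v\in\mathcal V_0$, and $v$ has at most $N$ switchings. As $\mathcal V_0\subset\mathcal V_1$, the optimal values agree, which gives $\mathcal V_0^*=\mathcal V_1^*\cap\mathcal V_0$. For concave $K$, the maximizers of $\ell$ form a convex set of binary functions, hence a single point.

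2) Suppose $\mathcal V_0^*=\mathcal V_1^*$. If two solutions have the same Gramian, their midpoint lies in $\mathcal V_1^*$ and is therefore binary. So the two solutions coincide.

Conversely, suppose that $G$ is injective on $\mathcal V_0^*$, and let $v\in\mathcal V_1^*$. A minimizer $\check v$ of $\ell$ on $\mathcal F(v)$ exists, and it is binary by Lemma 2. Both $\check v$ and $\hat v$ lie in $\mathcal V_0^*$ and have the same Gramian, so they are equal. Hence $\ell$ is constant on $\mathcal F(v)$, and Theorem 1 gives $v=\hat v$. Thus $v\in\mathcal V_0^*$, with at most $N$ switchings. ∎

**Remark 1.** For concave $K$, Problem 1 is thus solved exactly by two convex problems. One problem suffices for any prescribed accuracy. Indeed, a maximizer $v$ of $J+\varepsilon\ell$ on $\mathcal V_1$, with $\varepsilon>0$, maximizes $\ell$ on $\mathcal F(v)$. It is therefore binary with at most $N$ switchings. Since $0\le\ell\le p\beta T^{r+1}$, it is optimal up to $\varepsilon p\beta T^{r+1}$.

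**Remark 2.** Suppose that $K$ is continuously differentiable and that $v\in\mathcal V_1^*$ is nonbinary. Lemma 2 gives $\nabla K(G(v))\perp\mathcal K_{ij}$ for some pair. By (2), $q_j-q_i$ is then constant, where $q_k=(\nabla K(G(v)),M_k)$ and $q_0=0$. This recovers Theorem 2 of Ohtsuka et al. (2022), without its existence assumption.

**Example 1.** Let $B=I_n$, $\beta<n$ and $K=\log\det$, with equal budgets. Suppose that $A$ commutes with a transitive group of permutation matrices, as for a ring network. Averaging a relaxed solution over the group gives, by concavity, a solution whose components are all equal. These components are at most $\beta/n<1$, and they do not vanish identically because $J$ is finite. Hence $\mathcal V_0^*\ne\mathcal V_1^*$, and the earlier theorem cannot apply. Theorem 2 still produces an optimal binary schedule.

Theorem 2 also gives a counterpart of the result of Olshevsky (2020) for general metrics and both constraints. It concerns the relaxation that keeps $VV^\top$ in the Gramian. Write $v^2=(v_1^2,\dots,v_p^2)$.

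**Corollary 1.** *If $K$ is strongly increasing and $B$ has no zero column, then the set of maximizers of $K(G(v^2))$ on $\mathcal V_1$ is $\mathcal V_0^*$.*

**Proof.** Let $J^*$ be the common optimal value in Theorem 2. For $v\in\mathcal V_1$ we have $v^2\in\mathcal V_1$, so $K(G(v^2))\le J^*$. Among binary $v$, equality holds exactly on $\mathcal V_0^*$. For nonbinary $v$, the matrix $G(v)-G(v^2)$ is positive semidefinite with positive trace. Equality would then give $J(v)>J^*$, which is impossible. ∎

### 3.3 Equivalence in terms of the system matrices

Consider two conditions.

- **(C1)** For every $(i,j)\in\mathcal I$, the space $\mathcal K_{ij}$ contains a nonzero positive semidefinite matrix.
- **(C2)** For every $(i,j)\in\mathcal I$, the space $\mathcal K_{ij}$ contains a positive definite matrix.

These are feasibility problems for linear matrix inequalities. One seeks $X\in\mathcal K_{ij}$ with $X\succeq0$ and $\operatorname{Tr}X=1$, or with $X\succeq I_n$, respectively.

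**Theorem 3 (criterion).** *Fix $A$, $B$, $T$ and $\beta$.*

1. *$\mathcal V_0^*=\mathcal V_1^*$ for all budgets and all strongly increasing metrics if and only if (C1) holds.*
2. *$\mathcal V_0^*=\mathcal V_1^*$ for all budgets and all increasing metrics if and only if (C2) holds.*

*If either condition fails, the corresponding equivalence fails already for a linear metric.*

**Proof.** *Sufficiency.* Suppose that $v\in\mathcal V_1^*$ is nonbinary. Take the pair $(i,j)$ from Lemma 2, and the matrix $X\in\mathcal K_{ij}$ from (C1) or (C2), respectively. For small $\varepsilon>0$ we get $v^\varepsilon\in\mathcal V_1$ with $J(v^\varepsilon)=K(G(v)+\varepsilon X)>J(v)$, a contradiction. Theorem 2 now gives $\mathcal V_0^*=\mathcal V_1^*$.

*Necessity.* By separation, a subspace of $\mathbb S^n$ contains no positive definite matrix exactly when its orthogonal complement contains a nonzero positive semidefinite matrix. If (C2) fails, some $\mathcal K_{ij}$ is therefore orthogonal to a nonzero $P\succeq0$. If (C1) fails, the same fact applied to $\mathcal K_{ij}^\perp$ gives such a $P$ with $P\succ0$.

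Take $K(G)=(P,G)$. It is increasing, and it is strongly increasing if $P\succ0$. Put $q_k=(P,M_k)\ge0$. Then $J(v)=\sum_k\int_0^Tq_kv_k\,dt$, and $q_j-q_i$ is constant by (2). We find budgets for which a nonbinary solution exists.

*Case 1: $q_k$ is constant for some $k\ge1$.* Let all budgets equal $T/(3p)$, and take $v\in\mathcal V_0^*$. The set $E=\{t:v(t)=0\}$ has measure $|E|\ge2T/3$. Replace $v_k$ by $(\alpha_k/|E|)\mathbf 1_E$. The new schedule is feasible and nonbinary, and $J$ has not decreased.

*Case 2: none of $q_1,\dots,q_p$ is constant.* Then $i\ge1$, and so $\beta<p$. Relabel the inputs so that $(i,j)=(1,2)$. Put $C=\{3,\dots,\beta+1\}$, a set of $\beta-1$ indices.

By analyticity there is $t_0\in(0,T)$ at which $q_1,\dots,q_p$ are all positive. Choose $0<\eta<\min_{k\ge1}q_k(t_0)$. For $k=1,2$, put $\mu_k=q_k(t_0)-\eta>0$ and $f_k=q_k-\mu_k$. For $k\in C$, put $f_k=q_k$. Then $f_1\equiv f_2$. On some interval $I$ around $t_0$, we have $f_1>0$ and $f_k>f_1$ for all $k\in C$.

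Let $\mathcal U'=\{v\in\mathcal U:v_k=0\text{ for }k>\beta+1\}$. On this set,

$$J(v)=H(v)+\mu_1y_1(v)+\mu_2y_2(v),\qquad H(v)\triangleq\sum_{k=1}^{\beta+1}\int_0^Tf_kv_k\,dt.\tag{5}$$

Every maximizer $v$ of $H$ on $\mathcal U'$ maximizes the integrand a.e., and hence satisfies

$$v_1+v_2=1,\qquad v_k=1\quad(k\in C)\qquad\text{a.e. on }I.\tag{6}$$

By averaging the first two components, choose a maximizer $\bar v$ with $\bar v_1=\bar v_2$. Put $a=y_1(\bar v)>0$. For $\varepsilon>0$, take the budgets

$$\alpha_1=\alpha_2=a,\qquad\alpha_k=T\quad(k\in C),\qquad\alpha_k=\varepsilon\quad(k>\beta+1).$$

Suppose that $\mathcal V_0^*=\mathcal V_1^*$ for every $\varepsilon>0$, and let $w^\varepsilon$ be a solution. Since $\bar v$ is feasible, $J(w^\varepsilon)\ge J(\bar v)$.

The sets $\{w_1^\varepsilon>w_2^\varepsilon\}$ and $\{w_1^\varepsilon<w_2^\varepsilon\}$ cannot both have positive measure. Otherwise, choose subsets of them of equal positive measure and set both components to $1/2$ there. This preserves $y$ and the sum of the two components. It therefore preserves $J$, because $q_1-q_2$ is constant, and it gives a nonbinary solution.

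After possibly exchanging the labels 1 and 2, we thus have, along a sequence $\varepsilon\downarrow0$,

$$w_1^\varepsilon\le w_2^\varepsilon,\qquad w_1^\varepsilon+\sum_{k\in C}w_k^\varepsilon\le\beta-1\qquad\text{a.e.}\tag{7}$$

Where $w_1^\varepsilon=0$, the second inequality follows from $|C|=\beta-1$. Where $w_1^\varepsilon=1$, it follows from $w_2^\varepsilon=1$ and the $l^0$ constraint.

Let $w$ be a weak limit of a subsequence. It lies in $\mathcal U'$, satisfies (7), and has $y_1(w)\le a$, $y_2(w)\le a$ and $J(w)\ge J(\bar v)$. By (5), $w$ maximizes $H$ and $y_1(w)=y_2(w)=a$. Since $w_1\le w_2$, we get $w_1=w_2$. Now (6) gives $w_1+\sum_{k\in C}w_k=\beta-\frac12$ a.e. on $I$, contradicting (7). ∎

In important cases the conditions can be read off from eigenvectors. Recall that $b_0=0$.

**Corollary 2.**

1. *Suppose that $A$ has a simple real eigenvalue $\lambda\ne0$ that exceeds the real parts of all other eigenvalues, with left eigenvector $w$. If $|w^\top b_i|\ne|w^\top b_j|$ for all $(i,j)\in\mathcal I$, then (C1) holds.*
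2. *Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and suppose that the sums $\lambda_k+\lambda_l$, $k\le l$, are distinct and nonzero. Let $w_k$ be left eigenvectors, $w_k^\top A=\lambda_kw_k^\top$. Then (C1) holds if and only if, for each $(i,j)\in\mathcal I$, we have $|w_k^\top b_i|\ne|w_k^\top b_j|$ for some $k$. Condition (C2) holds if and only if this is true for every $k$.*

**Proof.** Put $Y=b_jb_j^\top-b_ib_i^\top$.

1) Let $u$ be the right eigenvector with $w^\top u=1$. As $s\to\infty$, we have $e^{-\lambda s}e^{As}\to uw^\top$, and hence

$$\mathcal K_{ij}\ni e^{-2\lambda s}\mathcal Le^{s\mathcal L}Y\longrightarrow2\lambda\big((w^\top b_j)^2-(w^\top b_i)^2\big)uu^\top.$$

So $uu^\top\in\mathcal K_{ij}$.

2) The eigenvalues are simple. Normalize the $w_k$ so that conjugate eigenvalues have conjugate eigenvectors, and let $u_k$ be the dual basis of right eigenvectors. Then

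$$b_jb_j^\top=\sum_{k,l}(w_k^\top b_j)(w_l^\top b_j)\,u_ku_l^\top,\qquad\mathcal L(u_ku_l^\top)=(\lambda_k+\lambda_l)u_ku_l^\top.$$

The matrices $U_k=\operatorname{Re}(u_k\bar u_k^\top)$ and $Q_k=\operatorname{Re}(w_k\bar w_k^\top)$ are nonzero and positive semidefinite, and both $\sum_kU_k$ and $\sum_kQ_k$ are positive definite. Put $\Delta_k=|w_k^\top b_j|^2-|w_k^\top b_i|^2$.

Choose a real polynomial $\varphi$ that equals $1$ at $\lambda_k+\bar\lambda_k$ and vanishes at $0$ and at all other sums. Then $\varphi(\mathcal L)Y$ lies in $\mathcal K_{ij}$ and equals $\Delta_kU_k$ or $2\Delta_kU_k$. So $\Delta_k\ne0$ implies $U_k\in\mathcal K_{ij}$.

On the other hand, $(Q_k,M_j(t)-M_i(t))=e^{2(T-t)\operatorname{Re}\lambda_k}\Delta_k$. By (2), $\Delta_k=0$ implies $Q_k\perp\mathcal K_{ij}$. These two implications prove both claims. ∎

By part 2, (C2) holds for Lebesgue almost every $(A,B)$. For these systems the two problems have the same solutions for all horizons, budgets and increasing metrics, including $\lambda_{\min}$.

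Part 1 has a network interpretation. Let $A$ be irreducible, with nonnegative off-diagonal entries and nonzero dominant eigenvalue, and let the columns of $B$ be coordinate vectors. By the Perron–Frobenius theorem, (C1) holds whenever the candidate nodes have distinct left eigenvector centralities.

### 3.4 Sharpness of the switching bound

To attain the term $n^2/2$ with an increasing metric, we need a *positive definite* quadratic form that oscillates about $n^2/2$ times along a trajectory. The next lemma constructs one with real spectrum. Put $m_n\triangleq2\lfloor n^2/4\rfloor+1$.

**Lemma 3.** *For each $n\ge1$ there are $0<\lambda_1<\dots<\lambda_n$ and $P\succ0$ such that, with*

$$g(s)=\sum_{k,l=1}^nP_{kl}\,e^{-(\lambda_k+\lambda_l)s},$$

*the function $g-1$ has exactly $m_n$ zeros in $(0,\infty)$, all simple.*

**Proof.** For a finite set $\Sigma\subset(0,\infty)$ and $\sigma\in\Sigma$, put

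$$c_\sigma(\Sigma)=\prod_{\sigma'\in\Sigma\setminus\{\sigma\}}\frac{\sigma'}{\sigma'-\sigma}.$$

We construct $\lambda_1,\dots,\lambda_n$ with distinct sums $\lambda_k+\lambda_l$, $k\le l$, and a set $\Sigma_n$ of $m_n$ of these sums, such that the symmetric matrix $P_n$ determined by

$$\sum_{k,l}(P_n)_{kl}\,e^{-(\lambda_k+\lambda_l)s}=\sum_{\sigma\in\Sigma_n}c_\sigma(\Sigma_n)\,e^{-\sigma s}\tag{8}$$

is positive definite. For $n=1$, take $\lambda_1=1$ and $\Sigma_1=\{2\}$.

For the inductive step, write $m=m_n$ and let $\rho$ be the largest odd integer not exceeding $n$. Then $m_{n+1}=m+\rho+1$ and $m\ge2n-1>2\rho-2$. For $R>2\lambda_n$, put

$$\lambda_{n+1}=R,\qquad\Sigma_{n+1}=\Sigma_n\cup\{R+\lambda_1,\dots,R+\lambda_\rho,\,2R\}.$$

The sums remain distinct. As $R\to\infty$, the product formula gives

$$\begin{aligned}c_\sigma(\Sigma_{n+1})&\to c_\sigma(\Sigma_n)&&(\sigma\in\Sigma_n),\\ c_{R+\lambda_l}(\Sigma_{n+1})&=O(R^{\rho-1-m})&&(1\le l\le\rho),\\ c_{2R}(\Sigma_{n+1})&\sim(-1)^{m+\rho}(2R)^{-m}\prod_{\sigma\in\Sigma_n}\sigma.\end{aligned}$$

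The last coefficient is positive for large $R$, because $m$ and $\rho$ are odd. The leading $n\times n$ block of $P_{n+1}$ tends to $P_n\succ0$, and its Schur complement is

$$c_{2R}(\Sigma_{n+1})-O(R^{2\rho-2-2m}).$$

Since $m>2\rho-2$, this is positive for large $R$. The induction is complete.

For $\delta>0$ and $\sigma\in\Sigma_n$, now put $x_\sigma=e^{-\sigma\delta}$ and

$$c_\sigma^\delta=\frac1{x_\sigma}\prod_{\sigma'\in\Sigma_n\setminus\{\sigma\}}\frac{1-x_{\sigma'}}{x_\sigma-x_{\sigma'}}.$$

As $\delta\downarrow0$, we have $c_\sigma^\delta\to c_\sigma(\Sigma_n)$. For small $\delta$, using $c_\sigma^\delta$ in (8) therefore defines a matrix $P\succ0$. Lagrange interpolation of $x^{k-1}$ at the nodes $x_\sigma$, evaluated at $x=1$, gives

$$g(k\delta)=\sum_\sigma c_\sigma^\delta x_\sigma^k=1\qquad(k=1,\dots,m_n).$$

The function $g-1$ is a nonzero sum of $m_n+1$ real exponentials. By Lemma 1 with $\theta=0$, these zeros are simple and there are no others in $(0,\infty)$. ∎

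Consider an even number $p$ of planar points, no three collinear. A *halving line* passes through two of them and has $p/2-1$ points on each side.

**Theorem 4 (sharpness).** *Let $n\ge3$, $1\le\beta\le p$, $T>0$ and $\omega\ge0$. Let $K$ be any one of $\operatorname{Tr}G$, $-\operatorname{Tr}G^{-1}$ and $\lambda_{\min}(G)$. Put*

$$Z_0\triangleq m_{n-2}+\lfloor2\omega T/\pi\rfloor.$$

*There are $A$, $B$ and $\alpha$, with $\omega$ the largest imaginary part of an eigenvalue of $A$, such that Problems 1 and 2 have the same unique solution, and this solution has at least $\kappa Z_0$ switchings with $\kappa=p$. If $\beta=p/2$, one may instead take $\kappa$ to be the number of halving lines of any $p$ planar points with no three collinear.*

**Proof.** *Step 1: an oscillating quadratic form.* We construct a controllable pair $(A,b)$, a matrix $P\succ0$ and a level $\gamma>0$ such that, with $\phi(s)=(e^{As}b)^\top P(e^{As}b)$, the function $\phi-\gamma$ has strictly alternating signs at $Z_0+1$ points of $[0,T]$.

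If $\omega=0$, apply Lemma 3 in dimension $n$. Take $A=-R\operatorname{diag}(\lambda_k)$, $b=(1,\dots,1)^\top$ and $\gamma=1$. Then $\phi(s)=g(Rs)$, which suffices for large $R$, since $m_n\ge m_{n-2}$.

If $\omega>0$, take $\lambda_k$, $P'$ and $g$ from Lemma 3 in dimension $n-2$. Put $\gamma=2$ and

$$A=\begin{bmatrix}0&-\omega\\\omega&0\end{bmatrix}\oplus\big(-R\operatorname{diag}(\lambda_k)\big),\qquad b=(1,0,1,\dots,1)^\top,\qquad P=\operatorname{diag}(1,3)\oplus P'.$$

Then $\phi(s)-\gamma=g(Rs)-\cos2\omega s$. Choose $0<s_0<\dots<s_{m_{n-2}}$ at which $g-1$ has alternating signs. The last sign is negative, because $g\to0$ at infinity. As $R\to\infty$,

$$\phi(s_k/R)-\gamma\to g(s_k)-1,\qquad\phi\Big(\frac{l\pi}{2\omega}\Big)-\gamma\to(-1)^{l+1}\quad\big(1\le l\le\lfloor2\omega T/\pi\rfloor\big).$$

For large $R$ these are the required points. In both cases $(A,b)$ is controllable, since $A$ has simple eigenvalues and no left eigenvector annihilates $b$.

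*Step 2: a family of lines.* We choose functions $L_j(\xi)=a_j\xi+c_j$ with distinct positive slopes, and points $\xi_0<\dots<\xi_\kappa$, with three properties:

- The function $\sum_jL_j(\xi_k)z_j$ has a unique maximizer $z^k$ on $\Omega$.
- Consecutive maximizers differ.
- Every index $j$ is active in some $z^k$.

For $\kappa=p$, take $L_j(\xi)=j(\xi-j)=\xi^2/4-(j-\xi/2)^2$. For $0\le k\le\beta$, take $\xi_k=k+\frac12$, where the active set is $\{1,\dots,k\}$. For $\beta<k\le p$, take $\xi_k=2k-\beta+1$, where the active set is $\{k-\beta+1,\dots,k\}$.

For the halving-line statement, let $(a_j,c_j)$ be the given points. After a small perturbation, the slopes $a_j$ are distinct and so are the abscissae of all crossings of the $L_j$. The set of the $p/2$ highest lines changes exactly at the crossings that correspond to halving lines. Choose the $\xi_k$ away from all crossings so that they separate these $\kappa$ crossings, with $\xi_0$ to the left and $\xi_\kappa$ to the right of every crossing. Add a common affine function to make all slopes and all $L_j(\xi_0)$ positive. The active sets at $\xi_0$ and $\xi_\kappa$ are complementary, so all three properties hold.

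*Step 3: the schedule.* Put $b_j=\sqrt{a_j}\,b$ and $\xi(t)=(\phi(T-t)-\gamma)/\eta$, where $\eta>0$. Then

$$f_j(t)\triangleq\eta L_j(\xi(t))=(P,M_j(t))-\mu_j,\qquad\mu_j\triangleq a_j\gamma-\eta c_j.$$

For small $\eta$, all $\mu_j$ are positive, and $\xi(t)$ passes $Z_0$ times between values below $\xi_0$ and values above $\xi_\kappa$.

The functions $f_j$ and their differences are analytic and nonconstant. Hence the maximizer $v^*(t)$ of $\sum_jf_j(t)z_j$ on $\Omega$ is unique and binary for almost every $t$. A unique maximizer on a polytope is unchanged by small changes of the objective, so $v^*=z^k$ near every time at which $\xi(t)=\xi_k$. Each passage thus contributes at least $\kappa$ switchings.

Set $\alpha=y(v^*)$, whose entries are positive, and $G^*=G(v^*)$. Controllability gives $G^*\succ0$, because $v^*$ is nonzero on an interval. For every $v\in\mathcal V_1$ with $v\ne v^*$,

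$$(P,G(v))=\sum_j\int_0^Tf_jv_j\,dt+\sum_j\mu_jy_j(v)<(P,G^*).\tag{9}$$

*Step 4: the metric.* For $S\succ0$, replacing $(A,B)$ by $(SAS^{-1},SB)$ preserves the spectrum and replaces each Gramian $G$ by $SGS$.

- For the trace, take $S=P^{1/2}$. The objective becomes $(P,G)$.
- For $-\operatorname{Tr}G^{-1}$, take $S=(G^*PG^*)^{-1/2}$. The objective becomes $-\operatorname{Tr}(G^*PG^*G^{-1})$, which is concave and has gradient $P$ at $G^*$.
- For $\lambda_{\min}$, take $S=(G^*)^{-1/2}$. Then $\lambda_{\min}(SGS)\ge\lambda_{\min}(SG^*S)=1$ implies $G\succeq G^*$.

In each case, a schedule $v\in\mathcal V_1$ that is at least as good as $v^*$ satisfies $(P,G(v))\ge(P,G^*)$. By (9), it equals $v^*$. ∎

Since $d\le n(n+1)/2$ and $m_{n-2}\ge((n-2)^2+1)/2$, we have $Z-Z_0\le(5n-3)/2$. For $n\ge3$ and $\beta=p$, Theorems 2 and 4 therefore show that the worst-case number of switchings needed for optimality is

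$$p\Big(\frac{n^2}2+\frac{2\omega T}\pi+O(n)\Big),$$

with an absolute constant in the error term. For any $\beta$ and fixed $p$, the worst case has order $n^2+\omega T$.

Tóth (2001) proved that, for some $c>0$ and all large even $p$, there are $p$ points in general position with at least $p\,e^{c\sqrt{\log p}}$ halving lines. Hence no bound of the form $O(p(n^2+\omega T))$ holds for $\beta=p/2$.

## 4. Conclusion

For every upper semicontinuous Gramian metric, the relaxation with one linear tie-breaking functional solves the sparsity-constrained problem exactly, with an explicit bound on the number of switchings. Conditions (C1) and (C2) identify precisely the systems for which tie-breaking is never needed for strongly increasing and increasing metrics, respectively. The switching bound has optimal leading constants when $\beta=p$. For $\beta<p$, our upper and lower bounds do not match in their dependence on $p$. Closing that gap and bounding the cost of solving the relaxation numerically are left open.

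## References

Dalin, O., Ovseevich, A., and Margaliot, M. (2025). An application of the mean motion problem to time-optimal control. arXiv:2502.13523.

Halkin, H. (1965). A generalization of LaSalle's "bang-bang" principle. *SIAM Journal on Control*, 2, 199–202.

Ikeda, T. and Kashima, K. (2018). Sparsity-constrained controllability maximization with application to time-varying control node selection. *IEEE Control Systems Letters*, 2(3), 321–326.

Ikeda, T., Sakurama, K., and Kashima, K. (2022). Multiple sparsity constrained control node scheduling with application to rebalancing of mobility networks. *IEEE Transactions on Automatic Control*, 67, 4314–4321.

Krein, M.G. and Nudelman, A.A. (1977). *The Markov Moment Problem and Extremal Problems*. American Mathematical Society.

Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. *Journal of Mathematics and Mechanics*, 15, 971–972.

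Ohtsuka, T., Ikeda, T., and Kashima, K. (2022). Matrix Pontryagin principle approach to controllability metrics maximization under sparsity constraints. arXiv:2203.12828.

Olshevsky, A. (2020). On a relaxation of time-varying actuator placement. *IEEE Control Systems Letters*, 4(3), 656–661. arXiv:1912.09454.

Sager, S. (2013). Sampling decisions in optimum experimental design in the light of Pontryagin's maximum principle. *SIAM Journal on Control and Optimization*, 51, 3181–3207.

Sussmann, H.J. (1979). A bang-bang theorem with bounds on the number of switchings. *SIAM Journal on Control and Optimization*, 17, 629–651.

Tóth, G. (2001). Point sets with many $k$-sets. *Discrete & Computational Geometry*, 26, 187–194.

Voorhoeve, M. (1976). On the oscillation of exponential polynomials. *Mathematische Zeitschrift*, 151, 277–294.
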